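\documentclass[a4paper,10pt,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[margin=2.6cm]{geometry}
\usepackage[colorlinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\St}{\mathcal{S}}
\newcommand{\Trec}{T_{\mathrm{rec}}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\F}{\mathrm{F}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Ric}{Ric}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rmk}[thm]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[The recovery time of Langevin dynamics]{The recovery time of Langevin dynamics for multi-spiked tensor PCA at every rank and every temperature}
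\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{68Q87, 62F30, 60H30, 60J60}
\keywords{Multi-spiked tensor PCA, Langevin dynamics, Extensive rank, Metastability, Spin glasses}

\begin{abstract}
We determine how long Langevin dynamics needs, from its worst starting point, to recover all $r$ spikes of an order-$p$ tensor in dimension $N$ from $M$ noisy samples. For even $p\ge4$, this time is polynomial exactly when $M\gtrsim(N/\log N)^{p-2}$. The threshold is the same at every fixed temperature, including the glassy phase, and at every rank $1\le r\le N$. No separation of the signal-to-noise ratios is needed. Below the threshold, and for $M\gtrsim r^{2-1/(8p)}$, the recovery time is $\exp(\Theta(NM^{-1/(p-2)}))$. For odd $p$ this law is false: with one spike and at low temperature, the recovery time is $\exp(\Theta(NM^{-1/(2p-2)}))$, and the threshold rises to $(N/\log N)^{2p-2}$. The upper bounds come from a Hardy-type inequality for the Gibbs measure, proved along explicit curves in the Stiefel manifold. The lower bound for even $p$ comes from a curvature bound for the conditional law of the spikes given the estimator.
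\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

How much data does a local algorithm need to find a signal planted in a rough random landscape, and how much of that data can be replaced by running time? Tensor PCA~\cite{RM} is the standard model for these questions. Its noise is a spherical spin glass with exponentially many local optima~\cite{ABC}, and its signal is almost flat on the region that carries almost all of the volume.

Ben Arous, Gerbelot and Piccolo~\cite{BGP} studied the model with $r$ orthogonal spikes, in which Langevin dynamics runs on a Stiefel manifold and the estimators compete for the spikes. For fixed $r$, a uniform initialization and well separated signal-to-noise ratios (SNRs), they recover the leading spike from $N^{p-2+\delta}$ samples and all spikes from $N^{p-1}$ samples. They ask whether the second rate is optimal, and whether $N^\delta$ can be reduced to a polylogarithmic factor. Their method follows the $r^2$ correlations during a vanishing time interval, in which the trajectory still benefits from having started independently of the noise.

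Two obstacles separate such short-time results from the true cost of the algorithm. First, on long time scales and at low temperature, the trajectory is strongly correlated with the noise, and no description of it is available. Second, when $r$ is proportional to $N$, the interaction created by the orthogonality constraint is as large as the signal drift from the start, so the correlations cannot be compared one by one.

For even $p$ we overcome both obstacles by an argument that does not follow the trajectory. We show that Langevin dynamics recovers all spikes in polynomial time from $(N/\log N)^{p-2}$ samples, at every temperature, for every rank up to $r=N$, and from every initial point. With fewer samples there are initial points from which it finds no spike for a superpolynomial time. Thus an entire basis of spikes costs no more samples than a single one, and the glassiness of the noise changes only constants. We also identify the trade-off between time and samples below this threshold. Finally, we show that the parity assumption is necessary. For odd $p$, the glassy states of the noise create much deeper traps, and the exponent $p-2$ is replaced by $2p-2$.

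\subsection{Setting}

Fix $p\ge3$ and $\lambda_*\in(0,1]$. The rank $r\in\{1,\dots,N\}$, the sample size $M\ge 1$ and the SNRs $\lambda_1,\dots,\lambda_r\in[\lambda_*,1]$ may all depend on $N$. The spikes $v_1,\dots,v_r\in\R^N$ are orthonormal, and the data are
\[
Y^\ell=\sqrt N\sum_{i=1}^r\lambda_iv_i^{\otimes p}+W^\ell,\qquad 1\le \ell\le M,
\]
where the tensors $W^\ell$ have independent standard Gaussian entries. Let $\St=\{X\in\R^{N\times r}:X^\top X=I_r\}$, with the metric induced by the Frobenius norm and the uniform probability measure $\mu$. For $X=[x_1,\dots,x_r]\in\St$, the \emph{correlations} are $m_{ij}=\langle v_i,x_j\rangle$. They form the matrix $m=V^\top X$, where $V=[v_1,\dots,v_r]$. The maximum likelihood estimator maximizes
\begin{equation}\label{eq:F}
F(X)=\sum_{i,j=1}^r\lambda_i\lambda_jm_{ij}^p+\sum_{j=1}^r\lambda_jE(x_j),\qquad E(x)=\frac{\langle W,x^{\otimes p}\rangle}{\sqrt{NM}}.
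\end{equation}
Here $W=M^{-1/2}\sum_\ell W^\ell$ is again a standard Gaussian tensor, whose law we denote by $\PP$.

\subsection{Langevin dynamics}

Fix an inverse temperature $\beta\in(0,\infty)$ and put $B=\beta N\sqrt M$. Let $(X_t)_{t\ge0}$ be the diffusion on $\St$ with generator
\[
\mathcal L=\frac1N\big(\Delta+B\langle\nabla F,\nabla\,\cdot\,\rangle\big),
\]
and let $\Q_X$ be its law when $X_0=X$. It is reversible for the Gibbs measure $\pi_\beta\propto e^{BF}\mu$. The process $\sqrt NX_t$ is the dynamics of~\cite{BGP}, with the same $\beta$ and the same unit of time.

\emph{Notations.} We write $\hat\nabla$ for Euclidean derivatives and $\norm{\cdot}_*$ for the nuclear norm. The positive constants $c,C$ may change from line to line. They depend only on $p,\beta,\lambda_*$ and on the parameters $\varepsilon,K$ below, and never on $N$, $M$ or $r$.

\subsection{Main results}\label{sec:results}

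\begin{defn}[Recovery time]
Let $R(\varepsilon)$ be the set of $X\in\St$ for which some permutation $\varpi$ satisfies $|m_{\varpi(j)j}|\ge1-\varepsilon$ for every $j\le r$. For a fixed $\varepsilon\in(0,\frac12)$, the \emph{recovery time} is
\[
\Trec=\inf\Big\{T:\ \Q_X\big(X_t\in R(\varepsilon)\big)\ge1-\tfrac1N\ \text{ for every }X\in\St\text{ and every }t\ge T\Big\}.
\]
\end{defn}

\begin{thm}[Recovery time for even $p$]\label{thm:even}
Fix an even $p\ge4$ and any $\beta\in(0,\infty)$. The following hold with $\PP$-probability tending to one as $N\to\infty$, uniformly in $1\le r\le N$.
\begin{itemize}
\item[(a)] \textbf{Recovery of all spikes.} If $M\ge Cr^{2-1/(8p)}$, then
\[
\Trec\le(NM)^C\exp\big(CNM^{-\frac1{p-2}}\big).
\]
\item[(b)] \textbf{Trapping.} If $M\le c(N/\log N)^{p-2}$, then
\[
\Trec\ge\exp\big(cNM^{-\frac1{p-2}}\big).
\]
\end{itemize}
\end{thm}

For bounded rank, the theorem covers the whole range from a large constant number of samples, where the time is exponential, to the polynomial regime. Since $(N/\log N)^{p-2}\gg N^{2-1/(8p)}$, it locates the polynomial-time threshold at every rank.

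\begin{cor}[Polynomial-time threshold]
Fix an even $p\ge4$ and any $\beta\in(0,\infty)$. Let $r\le N$ be arbitrary, and let $M$ grow at most polynomially in $N$. If $\liminf M(\log N/N)^{p-2}>0$, then $\Trec\le N^{O(1)}$ with probability tending to one. If $M(\log N/N)^{p-2}\to0$, then $\log\Trec/\log N\to\infty$ in probability.
\end{cor}

The upper bound applies in particular to the uniform initialization. For even $p$ and recovery up to a permutation, this answers both questions of~\cite{BGP} once polynomial time is allowed. For odd $p$, a different law holds already with one spike.

\begin{thm}[Recovery time for odd $p$]\label{thm:odd}
Fix an odd $p\ge3$, and let $r=1$ and $\lambda_1=1$. There is $\beta_0(p)<\infty$ such that, for $M\ge C$, the following hold with $\PP$-probability tending to one.
\begin{itemize}
\item[(a)] For every fixed $\beta$, we have $\Trec\le(NM)^C\exp\big(CNM^{-\frac1{2p-2}}\big)$.
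\item[(b)] If $\beta\ge\beta_0$ and $M\le c(N/\log N)^{2p-2}$, then $\Trec\ge\exp\big(cNM^{-\frac1{2p-2}}\big)$.
\end{itemize}
\end{thm}

\begin{rmk}
The lower bounds concern the worst initial point. We do not prove them for the uniform initialization, for which slow recovery is conjectured in~\cite{BGJ}. We do not know whether the condition $M\ge Cr^{2-1/(8p)}$ is needed, and we treat only $r=1$ when $p$ is odd. The polynomial prefactor is not optimized, and under their hypotheses the results of~\cite{BGP} give much shorter times.
\end{rmk}

\subsection{Related works}

For one spike, Ben Arous, Gheissari and Jagannath~\cite{BGJ} proved recovery in bounded time from $N^{p-2+\delta}$ samples. With $N^{p-2-\delta}$ samples, they proved a stretched exponential lower bound from a Gibbs initialization. Lemma~\ref{lem:bottleneck} is a version of their free energy well argument. Their construction of the well compares $\pi_\beta$ with the pure-noise Gibbs measure near the equator. That comparison is not available at extensive rank, where the signal contributes $r^2$ terms to the energy.

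For a fixed number of spikes, the companion papers of~\cite{BGP} prove recovery up to a permutation from $N^{p-1}$ samples for gradient flow~\cite{BGPflow}, and from about $N^{p-2}\log N$ samples for online SGD~\cite{BGPsgd}. Wu and Zhou~\cite{WZ} showed that power iteration for one spike succeeds a polylogarithmic factor below $N^{p-2}$. Spectral methods need only about $N^{(p-2)/2}$ samples~\cite{HSS}. Langevin-based procedures that average the trajectory in time also go far below $N^{p-2}$~\cite{WDL,DS}. This is consistent with Theorem~\ref{thm:even}(b), which concerns the trajectory itself. Mixing times for $p=2$ are studied in~\cite{GGY}.

Without noise, and for $p=4$, $r=N$ and equal SNRs, $F$ is the $\ell^4$ objective of dictionary learning~\cite{Zhai}. Its only local maxima are known to be the signed permutations~\cite{Jin,blog}. Step~2 in Section~\ref{sec:even} contains a quantitative form of this fact, and the rule used there to choose an entry is the greedy maximum selection of~\cite{BGPflow,BGPsgd}. We work at noise levels where local instability is not enough, and the dynamics has to cross barriers.

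Bounding relaxation times by barrier heights along paths goes back to~\cite{HKS}. The use of a small Dirichlet form to locate a chain that has not mixed is in the spirit of~\cite{LMRRW}. The stable local maxima used for odd $p$ come from~\cite{ABC,Subag}, and their metastability in the pure-noise model is studied in~\cite{BJ}.

\subsection{Overview}

Section~\ref{sec:outline} explains the proofs, and Section~\ref{sec:main} states the results in nonasymptotic form. Section~\ref{sec:prelim} contains the general tools. Sections~\ref{sec:even} and~\ref{sec:odd} treat even and odd $p$, respectively. Appendix~\ref{app} constructs the local maximum needed for odd $p$.

\section{Outline of proofs}\label{sec:outline}

\subsection{Recovery of all spikes}

Consider first one spike, and move $x$ along the meridian through $v$, with $s=\langle v,x\rangle$. Let $u(s)$ be the logarithm of the Gibbs density on this curve. Near the equator, the noise and the entropy both contribute at most $CN$ to $|u''|$, so that
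\begin{equation}\label{eq:heur}
u''(s)\ge cBs^{p-2}-CN.
\end{equation}
We know nothing about the slope of $u$, since the current point may depend on the noise in any way. For even $p$ this does not matter. Both poles are solutions, so we may leave in whichever direction $u$ increases. By~\eqref{eq:heur}, the loss along the way is at most $\max_t(CNt^2-cBt^p)\asymp NM^{-1/(p-2)}$.

With several spikes, the meridian is replaced by the rotation of the whole frame in the plane of $x_j$ and $v_i$. In the parameter $s=m_{ij}$, all correlations outside row $i$ and column $j$ are affine. Their contribution to $F$ is therefore convex and can be discarded, however large $r$ is. Two harmful terms remain: the signal energy stored in that row and column, and a noise term that can be $\sqrt r$ times larger than in~\eqref{eq:heur}. We show that if no curve offers an immediate gain, then both terms are small \emph{on average} over the unrecovered rows and columns. Some unrecovered pair $(i,j)$ then satisfies an inequality of the form~\eqref{eq:heur}.

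Only $O(r^2)$ families of curves are used, and each disintegrates $\mu$ exactly. The one-dimensional estimates therefore add up to an inequality for $\pi_\beta$ with only a polynomial loss.

\subsection{Trapping}

For even $p$, we need the Gibbs measure restricted to small correlations to give little mass to the boundary of that region. At low temperature, this measure is too complicated to analyze directly. We instead make the spikes random and condition on the noise and on a sample $X$. The noise then enters the conditional law of the spikes only through $-\log Z$, where $Z$ is the partition function. The uncontrolled part of the Hessian of $\log Z$ is a covariance, so it has the favorable sign. After a suitable truncation of the signal, the Bakry--\'Emery criterion applies at every temperature.

For odd $p$, only one pole is a solution, and the direction of escape can no longer be chosen. Among the exponentially many stable maxima of the noise, some have a slope of order $N$ pointing away from the spike. The barrier is then $\max_t(cNt-Bt^p)\asymp NM^{-1/(2p-2)}$.

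\section{Main results in nonasymptotic form}\label{sec:main}

\subsection{Condition on the noise}

Let $\eta=C_0M^{-1/2}$, where $C_0=C_0(p)$ is a large constant.

\begin{defn}[Condition 1]
The tensor $W$ satisfies \emph{Condition 1} if
\begin{equation}\label{eq:noise}
\max_{0\le k\le3}\ \sup_{|x|\le1}\norm{\hat\nabla^kE(x)}_\op\le\eta
\qquad\text{and}\qquad
\max_{i,k\le r}|\langle\hat\nabla E(v_k),v_i\rangle|\le\eta N^{-1/3}.
\end{equation}
\end{defn}

For large $N$, Condition 1 holds with probability at least $1-e^{-cN^{1/3}}$. Indeed, a union bound over a net gives $\sup_{|y_k|\le1}\langle W,y_1\otimes\dots\otimes y_p\rangle\le C(p)\sqrt N$ with probability at least $1-e^{-N}$, which implies the first bound. The second concerns at most $N^2$ centered Gaussian variables of variance at most $p^2/(NM)$. Our upper bounds use no other property of the noise.

\subsection{Recovery and trapping estimates}

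\begin{prop}[Recovery of all spikes]\label{prop:upper}
Fix an even $p\ge4$, $\beta\in(0,\infty)$ and $K\ge1$. Suppose that $N\ge C$, $M\ge Cr^{2-1/(8p)}$ and Condition 1 holds. Then, for every $X\in\St$ and every $t\ge B^C\exp(CNM^{-1/(p-2)})$,
\[
\Q_X\big(X_t\in R(M^{-1/(8p)})\big)\ge1-B^{-K}.
\]
\end{prop}

\begin{prop}[Trapping]\label{prop:lower}
Fix an even $p\ge4$ and $\beta\in(0,\infty)$. Suppose that $N\ge C$ and $\Gamma_*\coloneqq NM^{-1/(p-2)}\ge C\log N$. Then, with $\PP$-probability at least $1-e^{-c\Gamma_*}-e^{-cN^{1/3}}$, there exists $X\in\St$ such that
\[
\Q_X\Big(\max_{i,j}|m_{ij}(X_t)|\le\tfrac12M^{-\frac1{2p-4}}\ \text{ for all }t\le e^{c\Gamma_*}\Big)\ge1-e^{-c\Gamma_*}.
\]
\end{prop}

Theorem~\ref{thm:even}(a) follows from Proposition~\ref{prop:upper} with $K=2$, and Theorem~\ref{thm:even}(b) follows from Proposition~\ref{prop:lower}. Theorem~\ref{thm:odd} is proved directly in Section~\ref{sec:odd}.

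\section{Preliminary results}\label{sec:prelim}

In this section $N$ is large, Condition 1 holds, and either $p$ is even or $r=1$.

\subsection{Sweeps and escaping points}

\begin{defn}[Sweep]
Let $\mathcal I$ be an interval of length at most $2\pi$, or the circle $\R/2\pi\mathbb Z$. A \emph{sweep} consists of a smooth positive probability density $w$ on $\mathcal I$ and a random smooth curve $X_\omega\colon\mathcal I\to\St$, such that $X_\omega(s)$ has law $\mu$ when $s$ has density $w$ and is independent of $\omega$. We set
\[
u_\omega(s)=BF(X_\omega(s))+\log w(s).
\]
\end{defn}

Thus $\int f\,d\pi_\beta$ is a fixed multiple of $\E_\omega\int_{\mathcal I}f(X_\omega(s))e^{u_\omega(s)}ds$.

\begin{defn}[Escaping point]
Let $U,\Gamma\ge0$. A point $X$ is \emph{$(U,\Gamma)$-escaping} for a sweep if, whenever $X=X_\omega(s_0)$, there are intervals $\mathcal J'\subset\mathcal J\subset\mathcal I$ with $s_0\in\mathcal J$ and $|\mathcal J'|\ge1/B$ such that
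\[
\norm{X_\omega'}_\F^2\le B\ \text{ on }\mathcal J,\qquad u_\omega\ge u_\omega(s_0)-\Gamma\ \text{ on }\mathcal J,\qquad u_\omega\ge u_\omega(s_0)+U\ \text{ on }\mathcal J'.
\]
\end{defn}

We will use the following sufficient condition. Suppose that the speed bound holds on $[s_0-\ell,s_0+\ell]$, and that
\begin{equation}\label{eq:convexescape}
\ell\ge2/B\qquad\text{and}\qquad u_\omega''\ge8U/\ell^2\ \text{ on }[s_0-\ell,s_0+\ell].
\end{equation}
Then $X$ is $(U,0)$-escaping. Indeed, $u_\omega$ increases away from $s_0$ on at least one side, and it has gained $U$ at distance $\ell/2$.

\begin{lem}[Escaping points are avoided]\label{lem:escape}
Let $\mathcal B\subset\St$ be measurable. Suppose that each point of $\mathcal B$ is $(U,\Gamma)$-escaping for some member of a given collection of at most $3N^2$ sweeps. There is $C_\star=C_\star(p,\beta)$ such that, for every $X\in\St$ and $t\ge2$,
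\[
\Q_X(X_t\in\mathcal B)\le B^{C_\star}\big(e^\Gamma t^{-1}+e^{-U}\big)^{1/2}.
\]
\end{lem}

\begin{proof}
\textbf{Step 1: A Hardy-type inequality.} Let $f$ be smooth, and let $X_\omega(s_0)$ be escaping. Write $f(s)$ for $f(X_\omega(s))$. For $s\in\mathcal J'$, Cauchy--Schwarz gives $f(s_0)^2\le2f(s)^2+4\pi B\int_{\mathcal J}|\nabla f|^2$. Averaging over $\mathcal J'$, we get
\[
f(s_0)^2e^{u_\omega(s_0)}\le2Be^{-U}\int_{\mathcal I}f^2e^{u_\omega}+4\pi Be^\Gamma\int_{\mathcal I}|\nabla f|^2e^{u_\omega}.
\]
The right side does not depend on $s_0$. Integrating over $s_0$ and $\omega$, and summing over the sweeps, gives
\begin{equation}\label{eq:hardy}
\int_{\mathcal B}f^2d\pi_\beta\le240N^2B\Big(e^\Gamma\int|\nabla f|^2d\pi_\beta+e^{-U}\int f^2d\pi_\beta\Big).
\end{equation}

\textbf{Step 2: The density at time one.} Let $P_t=e^{t\mathcal L}$, and let $h$ be the density of $X_1$ with respect to $\pi_\beta$. The second fundamental form of $\St$ has norm at most one. By the Gauss equation and~\eqref{eq:noise}, we have $\Ric-B\nabla^2F\ge-\mathcal K$ for some $\mathcal K\in[N,B^C]$. Under this bound, Wang's Harnack inequality~\cite{Wang} states that
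\[
(P_1f(X))^2\le P_1(f^2)(Y)\exp\Big(\frac{\mathcal K\,d(X,Y)^2}{1-e^{-2\mathcal K/N}}\Big).
\]
We integrate over $Y$ in the connected component of $X$, whose diameter is at most $\pi\sqrt N$. This component has $\pi_\beta$-mass at least $\frac12$: the manifold is connected if $r<N$, and if $r=N$ its two components are exchanged by the symmetry $x_1\mapsto-x_1$ of $F$. By duality, $\norm h_{L^2(\pi_\beta)}\le e^D$ with $D=B^C$. Put $\alpha=1+1/D$. Interpolation between $L^1$ and $L^2$ gives $\norm h_\alpha\le e^2$.

\textbf{Step 3: Decay of the Dirichlet form.} A symmetric Markov semigroup extends to an analytic family of contractions of $L^\alpha$ in the sector $|\arg t|<\frac\pi2(1-|2/\alpha-1|)$; see~\cite[Chapter III]{Stein}. By Cauchy's estimate, $h_t=P_th$ satisfies $\norm{\mathcal Lh_t}_\alpha\le CD/t$. The function $f=h_t^{\alpha/2}$ is smooth, since $h_t$ is positive or identically zero on each component. We have $\int f^2d\pi_\beta\le C$, and H\"older's inequality gives
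\[
\frac1N\int|\nabla f|^2d\pi_\beta=\frac{\alpha^2}{4(\alpha-1)}\int h_t^{\alpha-1}(-\mathcal Lh_t)\,d\pi_\beta\le\frac{CD^2}t.
\]
Finally, $\Q_X(X_{t+1}\in\mathcal B)^2\le\Q_X(X_{t+1}\in\mathcal B)^\alpha\le\int_{\mathcal B}f^2d\pi_\beta$. We conclude by~\eqref{eq:hardy}.
\end{proof}

\subsection{Bottlenecks}

\begin{lem}[Exit times]\label{lem:bottleneck}
Let $\mathcal A\subset\mathcal A'\subset\St$ be closed sets such that $\mathcal A$ is at Frobenius distance at least $B^{-2}$ from $\St\setminus\mathcal A'$. Suppose that $\pi_\beta(\mathcal A)>0$ and $\pi_\beta(\mathcal A'\setminus\mathcal A)\le e^{-\Gamma}\pi_\beta(\mathcal A)$, with $\Gamma\ge C\log B$. Then some $X\in\mathcal A$ satisfies
\[
\Q_X\big(X_t\in\mathcal A'\text{ for all }t\le e^{\Gamma/8}\big)\ge1-e^{-\Gamma/8}.
\]
\end{lem}

\begin{proof}
Start the process from $\pi_\beta(\cdot\,|\,\mathcal A)$, so that its law is at most $\pi_\beta/\pi_\beta(\mathcal A)$ at all times. Cover $[0,e^{\Gamma/8}]$ by a grid of mesh $\ell=e^{-\Gamma/2}$. The probability of lying in $\mathcal A'\setminus\mathcal A$ at some grid time is at most $2e^{-3\Gamma/8}$.

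As a process in $\R^{N\times r}$, $X_t$ has drift and diffusion coefficients bounded by $B^C$. Hence $\E\sup_{s\le\ell}\norm{X_{t+s}-X_t}_\F^4\le B^C\ell^2$. The probability of moving by $B^{-2}$ within some grid interval is thus at most $B^Ce^{-3\Gamma/8}$. Outside these two events, induction shows that the process is in $\mathcal A$ at every grid time and in $\mathcal A'$ in between. Some initial point does at least as well as the average.
\end{proof}

\subsection{Rotations and pivots}

From now until the end of Section~\ref{sec:even}, $p\ge4$ is even and $q=(p-2)/2\ge1$. We use three kinds of sweeps, at most $3r^2$ in total.

The \emph{row rotations} are the curves $\theta\mapsto\exp(\theta(v_kv_i^\top-v_iv_k^\top))\,\omega$ for $i\ne k$. The \emph{column rotations} rotate two columns of $\omega$ into each other by the angle $\theta$. In both cases $\omega\sim\mu$, and $w$ is constant on the circle.

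The \emph{pivot} at $(i,j)$ is defined as follows. If $|m_{ij}|<1$, then $X$ can be written uniquely as
\begin{equation}\label{eq:pivot}
x_j=sv_i+\sqrt{1-s^2}\,y,\qquad x_l=\xi_l+b_l\big(\sqrt{1-s^2}\,v_i-sy\big)\quad(l\ne j),
\end{equation}
where $s=m_{ij}$, $y\perp v_i$ is a unit vector, $\xi_l\perp\{v_i,y\}$ and $\sum_{l\ne j}b_l^2\le1$. We freeze $\omega=(y,(\xi_l),(b_l))$ and let $s$ vary in $(-1,1)$. This applies a rotation in the plane of $v_i$ and $y$ to the whole frame, and $\norm{X'(s)}_\F^2\le2/(1-s^2)$.

Under $\mu$, the variables $s$ and $y$ are independent, and $s$ has density $w(s)\propto(1-s^2)^{(N-3)/2}$. Given $(s,y)$, the vectors $\xi_l+b_lv_i$ form a uniform orthonormal frame in $y^\perp$. Hence $s$ is independent of $\omega$, and the pivot is a sweep.

To a point $X$ we attach the quantities
\begin{gather*}
a_{ij}=m_{ij}^2,\qquad c_{ij}=\lambda_i\lambda_ja_{ij}^q,\qquad\rho_i=\sum_jc_{ij}a_{ij},\qquad\kappa_j=\sum_ic_{ij}a_{ij},\\
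h_{ij}=\rho_i+\kappa_j-2c_{ij}a_{ij},\qquad g_{ij}=\lambda_j\langle\hat\nabla E(x_j),v_i\rangle,\qquad e_i=\sum_jm_{ij}g_{ij}.
\end{gather*}
All row and column sums of $(a_{ij})$ are at most one, and $|e_i|\le\eta\sqrt r$.

\begin{lem}[Curvature along a pivot]\label{lem:curv}
Suppose that $a_{ij}<1$, and let $u=u_\omega$ correspond to the pivot at $(i,j)$ through $X$. For every $s\in(-1,1)$,
\begin{equation}\label{eq:curv}
\frac{u''(s)}B\ge p(p-1)\lambda_i\lambda_js^{p-2}-\frac{p\,h_{ij}(1-s^2)^q}{(1-a_{ij})^{q+1}}-\frac{|e_i|+C\eta}{(1-a_{ij})^{1/2}(1-s^2)^2},
\end{equation}
where $a_{ij}$, $h_{ij}$ and $e_i$ are evaluated at $X$.
\end{lem}

\begin{proof}
The entry $(i,j)$ of the signal in~\eqref{eq:F} gives the first term. For $k\ne i$ and $l\ne j$, the correlation $m_{kl}(s)=\langle v_k,\xi_l\rangle-sb_l\langle v_k,y\rangle$ is affine in $s$, so $m_{kl}^p$ is convex. The other entries of row $i$ and column $j$ are proportional to $\sqrt{1-s^2}$, and together they contribute $h_{ij}((1-s^2)/(1-a_{ij}))^{q+1}$. This gives the second term, because
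\[
\frac{d^2}{ds^2}(1-s^2)^{q+1}=-p(1-s^2)^{q-1}\big(1-(p-1)s^2\big)\ge-p(1-s^2)^q.
\]

The second derivative of the noise is $\sum_l\lambda_l\big(\hat\nabla^2E(x_l)[x_l',x_l']+\langle\hat\nabla E(x_l),x_l''\rangle\big)$. The Hessian terms and the gradient term with $l=j$ total at most $3\eta(1-s^2)^{-3/2}$ in absolute value. For $l\ne j$, we have $x_l''=-b_l(1-s^2)^{-3/2}v_i$ and $b_l=m_{il}/\sqrt{1-a_{ij}}$. Moreover, $x_l(s)$ is within $2|b_l|$ of the $l$th column of $X$. Hence
\[
\Big|\sum_{l\ne j}\lambda_lb_l\langle\hat\nabla E(x_l(s)),v_i\rangle\Big|\le\Big|\sum_{l\ne j}b_lg_{il}\Big|+2\eta\sum_{l\neq j} b_l^2\le\frac{|e_i|+\eta}{\sqrt{1-a_{ij}}}+2\eta.
\]
Finally, $(\log w)''\ge-2N(1-s^2)^{-2}$ and $N/B\le C\eta$.
\end{proof}

\section{Proofs for even \texorpdfstring{$p$}{p}}\label{sec:even}

\subsection{Recovery of all spikes}

We work under the hypotheses of Proposition~\ref{prop:upper}. Set $U=2(K+C_\star+1)\log B$ and
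\[
\delta=M^{-\frac1{8p}},\qquad\tau=(U/B)^{1/2},\qquad\sigma=\eta+(U/B)^{\frac{p-2}p},\qquad\zeta=\sqrt\delta+N^{-1/3}.
\]
These four parameters are as small as we wish when $N$ and $M$ are large. The main estimate is deterministic.

\begin{lem}[Every unrecovered point escapes]\label{lem:main}
There is a constant $C_1$ such that, with $\Gamma=C_1B\sigma^{p/(p-2)}$, every $X\notin R(\delta)$ is $(U,\Gamma)$-escaping for a row rotation, a column rotation or a pivot.
\end{lem}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:upper}}]
We have $\Gamma\le C(B\eta^{p/(p-2)}+U)\le C(NM^{-1/(p-2)}+\log B)$. Apply Lemma~\ref{lem:escape} with $\mathcal B=\St\setminus R(\delta)$ and $t\ge e^{\Gamma+U}$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:main}}]
The assumption relating $M$ and $r$ is used only through the bounds
\begin{equation}\label{eq:params}
\eta\sqrt r\le CM^{-1/5},\qquad r\zeta(\eta+\tau)\le C,\qquad\delta r(\eta^2+\tau^2)\le C\eta.
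\end{equation}
The first is immediate. For the second, put $r'=r^{1-1/(16p)}\le\sqrt M$. Since $M,N\ge r$, we have $r\zeta\le2r'$. Also $r'\eta\le C$, and $B\ge\beta rr'$ gives $\tau^2\le C\log(2r)/(rr')\le C/r'^2$. For the third, note that $\delta r\eta\le r\zeta\eta\le C$ and $r\tau^2\le C\eta\frac rN\log B\le C\eta\log M$. Here we used $\frac rN\log N\le1+\log r$. Since $\delta\log M\le C$, this proves~\eqref{eq:params}.

Suppose that $X\notin R(\delta)$ is escaping for none of the sweeps. Steps 1--5 use only that $X$ is not $(U,0)$-escaping, so their constants do not depend on $C_1$. Fix $\epsilon_0=\epsilon_0(p)\in(0,\frac14)$ with
\[
(p-1)(1-\epsilon_0)^{p-2}\ge2.9\qquad\text{and}\qquad2(1+2\epsilon_0)^q\le2.1.
\]
Every pivot interval used below lies in $\{1-s^2\ge\delta/2\}$, where the squared speed is at most $4/\delta\le B$.

\medskip
\textbf{Step 1: The rotational derivatives are small.}
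Let $G=(c_{ij}m_{ij})\in\R^{r\times r}$, and let $\mathsf g\in\R^{N\times r}$ have columns $\lambda_j\hat\nabla E(x_j)$. Then $\hat\nabla F=pVG+\mathsf g$ and $\norm{\mathsf g}_\F\le\eta\sqrt r$. Since $|G_{ij}|\le a_{ij}$, the Schur test gives $\norm G_\op\le1$. Thus $\norm{\hat\nabla F}_\op\le C$ on all of $\St$. The Euclidean Hessian of $F$ is block diagonal, and its norm is also at most $C$. Along a row or column rotation, $\norm{X'}_\F^2\le2$ and $\norm{X''}_*\le2$. Therefore $|d^2F/d\theta^2|\le C_2$ for a constant $C_2$.

If $|dF/d\theta|\ge(C_2+2)\tau$ at $X$, then in one direction $F$ increases at rate at least $2\tau$ over a length $\tau$. On the second half of this interval, $u$ has gained $B\tau^2=U$, so $X$ is escaping. Hence all rotational derivatives at $X$ are at most $C\tau$ in absolute value.

Up to signs, these derivatives are the entries of $p(Gm^\top-mG^\top)$ and of $p(G^\top m-m^\top G)$, each perturbed by a matrix of Frobenius norm at most $2\norm{\mathsf g}_\F$. We conclude that
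\begin{equation}\label{eq:first}
\text{any $n$ columns of $Gm^\top-mG^\top$ or of $G^\top m-m^\top G$ have Frobenius norm}\le C\sqrt{nr}\,(\eta+\tau).
\end{equation}

\medskip
\textbf{Step 2: There are no intermediate entries.}
Call $(i,j)$ \emph{matched} if $a_{ij}>1-\delta$. We claim that every unmatched pair satisfies
\begin{equation}\label{eq:small}
c_{ij}\le\delta^q\le\delta,\qquad\text{and hence}\qquad a_{ij}\le C\delta.
\end{equation}
Let $(i,j)$ maximize $c_{ij}$ among the unmatched pairs, and suppose that $c_{ij}>\delta^q$. Then $a_{ij}>\delta$, so no pair in row $i$ or column $j$ is matched. By maximality, $h_{ij}\le2c_{ij}(1-a_{ij})$.

For $|s-m_{ij}|\le\epsilon_0\delta$, we have $|s|\ge(1-\epsilon_0)|m_{ij}|$ and $|s^2-a_{ij}|\le2\epsilon_0(1-a_{ij})$. Lemma~\ref{lem:curv} gives
\[
u''(s)/B\ge p(2.9-2.1)c_{ij}-C\eta\sqrt r\,\delta^{-5/2}\ge\delta^q.
\]
The last inequality follows from~\eqref{eq:params} and $\delta^{q+5/2}\ge M^{-7/64}$. Since $B\delta^{q+2}\ge cB^{3/4}$, condition~\eqref{eq:convexescape} holds with $\ell=\epsilon_0\delta$. This contradiction proves~\eqref{eq:small}.

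The matched pairs lie in distinct rows and distinct columns. Let $I$ and $J$ be the sets of rows and of columns that contain no matched pair. Then $|I|=|J|\eqqcolon n$, and $n\ge1$ because $X\notin R(\delta)$.

\medskip
\textbf{Step 3: A second-order inequality on $I\times J$.}
We claim that, for a large constant $C_3$,
\begin{equation}\label{eq:second}
\tfrac52c_{ij}\le\rho_i+\kappa_j+|e_i|+C_3\sigma\qquad\text{for all }(i,j)\in I\times J.
\end{equation}
Suppose that this fails at $(i,j)$, and let $\ell=\epsilon_0|m_{ij}|$. For $|s-m_{ij}|\le\ell$, both $s^2$ and $a_{ij}$ are at most $C\delta$. Lemma~\ref{lem:curv} gives
\[
u''(s)/B\ge p\big(2.9\,c_{ij}-1.04(\rho_i+\kappa_j+|e_i|+C\eta)\big)\ge0.3\,p\,c_{ij}\ge c_{ij}.
\]
Moreover, $a_{ij}\ge c_{ij}^{1/q}$ and $c_{ij}\ge\frac25C_3(U/B)^{(p-2)/p}$. For large $C_3$, it follows that $\ell\ge\epsilon_0(U/B)^{1/p}\ge2/B$ and $Bc_{ij}\ell^2\ge\epsilon_0^2Bc_{ij}^{p/(p-2)}\ge8U$. So~\eqref{eq:convexescape} holds, which is again a contradiction.

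\medskip
\textbf{Step 4: Interaction with the matched block.}
Put $\Sigma=\sum_{i\in I}\rho_i+\sum_{j\in J}\kappa_j$. Subscripts denote submatrices, and complements are taken in $\{1,\dots,r\}$. Since $G_{ij}^2=c_{ij}^2a_{ij}$, the bound~\eqref{eq:small} gives
\[
\norm{G_{I,\cdot}}_\F^2+\norm{G_{\cdot,J}}_\F^2\le\delta\Sigma.
\]
The square matrix $G_{I^c,J^c}$ has one matched entry in each row and column, of modulus at least $\lambda_*^2/2$. Its other entries satisfy $|G_{kl}|\le C\sqrt\delta\,a_{kl}$, so by the Schur test they form a matrix of operator norm at most $C\sqrt\delta$. Thus all singular values of $G_{I^c,J^c}$ are at least $\lambda_*^2/4$. Now
\begin{align*}
(Gm^\top-mG^\top)_{I^c,I}&=G_{I^c,J^c}(m_{I,J^c})^\top+G_{I^c,J}(m_{I,J})^\top-m_{I^c,\cdot}(G_{I,\cdot})^\top,\\
(G^\top m-m^\top G)_{J^c,J}&=(G_{I^c,J^c})^\top m_{I^c,J}+(G_{I,J^c})^\top m_{I,J}-(m_{\cdot,J^c})^\top G_{\cdot,J}.
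\end{align*}
Using~\eqref{eq:first} and $\norm m_\op\le1$, we obtain
\begin{equation}\label{eq:cross}
\norm{m_{I,J^c}}_\F+\norm{m_{I^c,J}}_\F\le C\sqrt{\delta\Sigma}+C\sqrt{nr}\,(\eta+\tau).
\end{equation}
This holds trivially if $n=r$.

We draw two consequences. First, let $\Sigma_0=\sum_{I\times J}c_{ij}a_{ij}$. By~\eqref{eq:small}, \eqref{eq:cross} and~\eqref{eq:params},
\begin{equation}\label{eq:Sigma}
\Sigma-2\Sigma_0\le\delta\big(\norm{m_{I,J^c}}_\F^2+\norm{m_{I^c,J}}_\F^2\big)\le C\delta^2\Sigma+Cn\eta.
\end{equation}
Second, we bound the noise terms $e_i$. For $l\in J$, Cauchy--Schwarz gives $\sum_i|m_{il}g_{il}|\le\eta$. For $l\notin J$, the column $x_l$ is within $\sqrt{2\delta}$ of some $\pm v_k$, so~\eqref{eq:noise} gives $|g_{il}|\le2\eta\zeta$ for all $i$. Therefore
\begin{equation}\label{eq:e}
\begin{split}
\sum_{i\in I}|e_i|&\le n\eta+2\eta\zeta\sqrt{nr}\,\norm{m_{I,J^c}}_\F\\
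&\le n\eta+\delta\Sigma+Cnr\eta^2\zeta^2+Cn\eta\,r\zeta(\eta+\tau)\le\delta\Sigma+Cn\eta.
\end{split}
\end{equation}

\medskip
\textbf{Step 5: Averaging.}
Multiply~\eqref{eq:second} by $a_{ij}$ and sum over $I\times J$. Since the row and column sums of $(a_{ij})$ are at most one,
\[
\tfrac52\Sigma_0\le\Sigma+\sum_{i\in I}|e_i|+C_3n\sigma.
\]
By~\eqref{eq:Sigma} and~\eqref{eq:e}, this implies $\frac54\Sigma\le(1+C\delta)\Sigma+Cn\sigma$. Hence $\Sigma+\sum_{i\in I}|e_i|\le Cn\sigma$. In particular, there are $i\in I$ and $j\in J$ such that
\[
\rho_i+\kappa_j+|e_i|\le C\sigma.
\]

\medskip
\textbf{Step 6: Crossing the barrier.}
Along the pivot at this pair, Lemma~\ref{lem:curv} gives $u''(s)\ge B(\lambda_*^2s^{p-2}-C\sigma)$ for $|s|\le\frac12$. Let $s_0=m_{ij}$, so that $|s_0|\le\frac14$ by~\eqref{eq:small}. Choose the sign for which $\pm u'(s_0)\ge0$.

For every $t>0$, we have $|s_0\pm z|\ge t/8$ on a set of $z\in[0,t/2]$ of measure at least $t/4$. Thus $\int_0^t(t-z)(s_0\pm z)^{p-2}dz\ge ct^p$, and Taylor's formula yields
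\[
u(s_0\pm t)-u(s_0)\ge B(ct^p-C\sigma t^2),\qquad0\le t\le\tfrac14.
\]
The right side is at least $-C_1B\sigma^{p/(p-2)}$ for a suitable constant $C_1$, which we now fix. For $t\in[\frac18,\frac14]$, it is at least $cB\ge U$. So $X$ is $(U,\Gamma)$-escaping, contrary to our assumption.
\end{proof}

\subsection{Trapping}

We first replace the signal by a function whose Riemannian Hessian is small everywhere. Truncating the individual entries is not enough, since this Hessian also involves the operator norm of the Euclidean gradient.

Fix $\vartheta\in(0,\frac12]$ with $p^2\beta\vartheta^{p-2}\le1/4000$, and set
\[
s_*=\vartheta M^{-\frac1{2p-4}},\qquad\Lambda=N/100,\qquad\Lambda'=N/4000.
\]
Let $\phi$ be the even function with $\phi(0)=0$ and $\phi''(s)=p(p-1)\min(|s|,s_*)^{p-2}$. For $m\in\R^{r\times r}$, define
\[
S(m)=B\sum_{i,j}\lambda_i\lambda_j\phi(m_{ij}),\qquad\tilde S(m)=\inf_{m'}\big\{S(m')+\Lambda\norm{m-m'}_*\big\}.
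\]
Since $Bs_*^{p-2}=\beta\vartheta^{p-2}N$, the function $S$ is convex with $\Lambda'$-Lipschitz gradient. The Legendre transform of $\tilde S$ is that of $S$ restricted to $\{\norm\cdot_\op\le\Lambda\}$, so it is $1/\Lambda'$-strongly convex. We record three properties of $\tilde S$.
\begin{itemize}
\item[(i)] It is convex, its gradient is $\Lambda'$-Lipschitz, and $\norm{\hat\nabla\tilde S}_\op\le\Lambda$ everywhere.
\item[(ii)] By the convexity of $S$, we have $\tilde S(m)=S(m)$ whenever $\norm{\hat\nabla S(m)}_\op\le\Lambda$.
\item[(iii)] It is unchanged when a row of $m$ changes sign.
\end{itemize}
Define the probability measure
\[
\tilde\pi(dX)=\frac1Z\exp\Big(\tilde S(V^\top X)+B\sum_j\lambda_jE(x_j)\Big)\mu(dX),
\]
and, for $z>0$, the sets
\[
\mathcal A_z=\big\{X\in\St:\ \max_{i,j}|m_{ij}|\le zs_*,\ \norm{\hat\nabla S(m)}_\op\le z\Lambda\big\}.
\]

\begin{lem}[Delocalization at every temperature]\label{lem:deloc}
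For large $N$, we have $\E\,\tilde\pi(\St\setminus\mathcal A_{1/2})\le3N^2e^{-Ns_*^2/40}$.
\end{lem}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:lower}}]
Note that $Ns_*^2=\vartheta^2\Gamma_*$, and that $\Gamma_*\ge1$ implies $\log B\le C\log N$. By Lemma~\ref{lem:deloc} and Markov's inequality, $\tilde\pi(\St\setminus\mathcal A_{1/2})\le e^{-c\Gamma_*}$ with probability at least $1-e^{-c\Gamma_*}$. By (ii), the measures $\tilde\pi$ and $\pi_\beta$ are proportional on $\mathcal A_1$. Hence
\[
\pi_\beta(\mathcal A_1\setminus\mathcal A_{1/2})\le2e^{-c\Gamma_*}\pi_\beta(\mathcal A_{1/2}).
\]
The distance from $\mathcal A_{1/2}$ to $\St\setminus\mathcal A_1$ is at least $\min(s_*,\Lambda/\Lambda')/2\ge B^{-2}$. If Condition 1 also holds, Lemma~\ref{lem:bottleneck} gives the result.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:deloc}}]
The law of $W$ is orthogonally invariant, so the expectation does not depend on $V$. We may therefore let $V$ consist of the first $r$ columns of a Haar distributed $O\in SO(N)$, independent of $W$. Given $(W,O)$, draw $X$ from $\tilde\pi$. By Bayes' formula, the law of $O$ given $(W,X)$ has density proportional to $e^\psi$ with respect to Haar measure, where
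\[
\psi(O)=\tilde S(V^\top X)-\log Z(W,O).
\]

\textbf{Step 1: Curvature.} Consider a geodesic $O_t=e^{tA}O$, with $A$ skew-symmetric and $\norm A_\F=1$. For any $X'\in\St$, the matrix $m_t=V^\top e^{-tA}X'$ satisfies $\norm{\dot m_t}_\F\le1$ and $\norm{\ddot m_t}_*\le\norm{A^2}_*=1$. By (i), the function $t\mapsto\tilde S(m_t)$ has a Lipschitz derivative, and almost everywhere
\[
-\Lambda\le\frac{d^2}{dt^2}\tilde S(m_t)\le\Lambda'+\Lambda.
\]
In particular, $\tilde S(m_t)+\Lambda t^2/2$ is convex for every $X'$. The noise term in $Z$ does not depend on $O$. By H\"older's inequality, $\log Z(W,O_t)+\Lambda t^2/2$ is therefore convex as well. It follows that $\nabla^2\psi\le\Lambda'+2\Lambda$.

With the Frobenius metric, $SO(N)$ has Ricci curvature $(N-2)/4$; see~\cite{Meckes}. Thus $\Ric-\nabla^2\psi\ge N/5$ for large $N$. The Bakry--\'Emery criterion and Herbst's argument~\cite{BGL} show that every $1$-Lipschitz function $f$ on $SO(N)$ satisfies
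\begin{equation}\label{eq:conc}
\PP\big(|f(O)-\E[f(O)\,|\,W,X]|\ge t\ \big|\ W,X\big)\le2e^{-Nt^2/10}.
\end{equation}
To apply the criterion, we first smooth $\psi$ by convolution on the group and then pass to the uniform limit. The smoothing preserves the Hessian bound because the metric is bi-invariant.

\textbf{Step 2: Symmetry.} By (iii), $\psi$ is unchanged when two columns of $O$ change sign. Hence every entry of $m$ and of $\hat\nabla S(m)$ has conditional mean zero. Applying~\eqref{eq:conc} to each $m_{ij}$ gives
\[
\PP\big(\max_{i,j}|m_{ij}|>s_*/2\big)\le2N^2e^{-Ns_*^2/40}.
\]
For unit vectors $y,y'\in\R^r$, the function $y^\top\hat\nabla S(m)y'$ is $\Lambda'$-Lipschitz in $O$. The operator norm is at most twice the maximum of these functions over a $\frac14$-net, which can be taken of size at most $9^N$. Since $\Lambda/\Lambda'=40$,
\[
\PP\big(\norm{\hat\nabla S(m)}_\op>\Lambda/2\big)\le2\cdot81^Ne^{-10N}\le e^{-N}.
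\]
Adding the two bounds proves the lemma.
\end{proof}

\section{Proofs for odd \texorpdfstring{$p$}{p}}\label{sec:odd}

Let $p\ge3$ be odd, $r=1$, $\lambda_1=1$ and $v=v_1$. We assume Condition 1. The field $\bar E=\sqrt M\,E$ does not depend on $M$, and its first three derivatives are bounded by $C_0$. Let $\mathbb S$ be the unit sphere of $v^\perp$. The trap is built on the following point, which is constructed in Appendix~\ref{app}.

\begin{lem}[A stable maximum with an adverse slope]\label{lem:well}
There is $c_0=c_0(p)>0$ such that, with probability tending to one, $\bar E|_{\mathbb S}$ has a critical point $y_0$ at which its Riemannian Hessian is at most $-c_0$ and $\langle\hat\nabla\bar E(y_0),v\rangle\le-c_0$.
\end{lem}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:odd}(a)}]
Use the unit-speed sweep $x=v\sin\theta+y\cos\theta$, where $y$ is uniform on $\mathbb S$ and $w(\theta)\propto\cos^{N-2}\theta$ on $(-\frac\pi2,\frac\pi2)$. As long as $\sin\theta\le1-\varepsilon/4$,
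\[
u'(\theta)/B\ge p\sin^{p-1}\theta\cos\theta-C\eta.
\]
Since $p-1$ is even, the right side is at least $-C\eta$, and it is negative only on a set of measure at most $C\eta^{1/(p-1)}$. Increasing $\theta$ therefore lowers $u$ by at most
\[
\Gamma=CB\eta^{p/(p-1)}\le CNM^{-1/(2p-2)}.
\]
If $\sin\theta_0<1-\varepsilon$ and $\sin\theta\in[1-\frac\varepsilon2,1-\frac\varepsilon4]$, the same bound on $u'$ gives $u(\theta)-u(\theta_0)\ge cB$ for $M\ge C$. Thus every $x$ with $\langle v,x\rangle<1-\varepsilon$ is $(cB,\Gamma)$-escaping, and Lemma~\ref{lem:escape} applies.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:odd}(b)}]
Assume $\beta\ge1$. Until the final application of Lemma~\ref{lem:bottleneck}, all constants depend only on $p$. In the coordinates $x(s,y)=sv+\sqrt{1-s^2}\,y$, the measure $\pi_\beta$ has density proportional to $e^{u(s,y)}$ with respect to $ds\,dy$, where
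\[
u(s,y)=Bs^p+\beta N\bar E(x(s,y))+\tfrac{N-3}2\log(1-s^2).
\]
By Lemma~\ref{lem:well} and the derivative bounds, there are $\gamma>0$ and $\varrho\in(0,\frac12)$ such that, for $|y-y_0|\le\varrho$ and $|s|\le\varrho$,
\begin{equation}\label{eq:well}
-C|y-y_0|^2\le\bar E(y)-\bar E(y_0)\le-\gamma|y-y_0|^2,\qquad-C\le\partial_s\bar E(x(s,y))\le-\gamma.
\end{equation}
Let $s_*=M^{-1/(2p-2)}$, so that $Bs_*^p=\beta Ns_*$. Write $s=-ts_*$. For such $y$ and $0\le t\le\varrho/s_*$,
\begin{equation}\label{eq:profile}
\beta Ns_*\big(\gamma t-t^p-s_*t^2\big)\le u(-ts_*,y)-u(0,y)\le\beta Ns_*(Ct-t^p).
\end{equation}
Choose $c_1>0$ and $0<t_0<t_1<t_2<t_3$ such that $\gamma t-t^p\ge3c_1$ on $[t_1,t_2]$, and $Ct-t^p\le c_1$ on $[0,t_0]\cup[t_3,\infty)$. Take $M$ large enough that $s_*t_2^2\le c_1$ and $(t_3+1)s_*\le\varrho$. Define
\[
\mathcal A=\{t\in[t_0,t_3],\ |y-y_0|\le\varrho/2\},\qquad\mathcal A'=\{t\in[0,t_3+1],\ |y-y_0|\le\varrho\}.
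\]

We split $\mathcal A'\setminus\mathcal A$ into two parts. Where $|y-y_0|\le\varrho/2$, we compare with $t\in[t_1,t_2]$ at the same $y$. By~\eqref{eq:profile}, this part has mass at most $Ce^{-c_1\beta Ns_*}\pi_\beta(\mathcal A)$.

Where $|y-y_0|>\varrho/2$, we compare with the set $\{t\in[t_1,t_2],\,|y-y_0|\le\varrho'\}$. Here $\varrho'\le\varrho/2$ is a constant, chosen so that $\bar E(y)\ge\bar E(y_0)-\gamma\varrho^2/8$ on this cap. The cap has relative volume at least $e^{-CN}$ in $\mathbb S$. By~\eqref{eq:well} and~\eqref{eq:profile}, the second part has mass at most
\[
\exp\big(CN+C\beta Ns_*-\beta N\gamma\varrho^2/8\big)\pi_\beta(\mathcal A)\le e^{-N}\pi_\beta(\mathcal A),
\]
provided $M\ge C$ and $\beta\ge\beta_0(p)$.

The distance from $\mathcal A$ to the complement of $\mathcal A'$ is at least $cs_*\ge B^{-2}$, and $\mathcal A'$ is disjoint from $R(\varepsilon)$. If $M\le c(N/\log N)^{2p-2}$ with $c$ small, then $Ns_*$ is a large multiple of $\log B$. Lemma~\ref{lem:bottleneck} with $\Gamma=cNs_*$ completes the proof.
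\end{proof}

\appendix
\section{Stable maxima of the noise}\label{app}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:well}}]
Put $n=N-1$. The field $H=\sqrt{N/n}\,\bar E|_{\mathbb S}$ has covariance $n^{-1}\langle y,y'\rangle^p$, so it is the energy per site of the pure spherical $p$-spin model. With probability tending to one, $H$ and its first three derivatives are bounded by a constant $C$.

Let $\mathrm{Crt}(z)$ be the number of critical points of $H$ with value at least $z$, and let $E_\infty=2\sqrt{(p-1)/p}$. We use the following published facts. There is $E_0>E_\infty$ such that, for every $z\in(E_\infty,E_0)$, the limit of $n^{-1}\log\E\,\mathrm{Crt}(z)$ is positive~\cite{ABC}, and $\mathrm{Crt}(z)/\E\,\mathrm{Crt}(z)\to1$ in probability~\cite{Subag}. Fix such a level $z_0$, and set $d=p(z_0-E_\infty)/2$.

\textbf{Step 1: Exponentially many stable maxima.} By the Kac--Rice formula~\cite{ABC}, the expected number of critical points with value in $dz$ and Hessian in a set $\mathcal H$ is
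\[
C_n\,\E\big[|\det(\mathsf G-pz)|\,\mathbf 1\{\mathsf G-pz\in\mathcal H\}\big]e^{-nz^2/2}dz.
\]
Here $C_n$ does not depend on $z$ or $\mathcal H$, and $\mathsf G$ is a GOE matrix of size $n-1$ with off-diagonal variance $p(p-1)/n$. Its limiting spectral edge is $pE_\infty$. For $z\ge z_0$, the event $\mathcal E=\{\lambda_{\max}(\mathsf G)>pz-d\}$ therefore has probability at most $e^{-cn}$.

Let $\varphi(x)=\log\max(|x-pz|,d)$ and $\Phi=\Tr\varphi(\mathsf G)$. Then $|\det(\mathsf G-pz)|\le e^\Phi$, with equality outside $\mathcal E$. Since $\varphi$ is $1/d$-Lipschitz, $\Phi$ is a $C$-Lipschitz function of the underlying standard Gaussian variables. Gaussian concentration gives $\E e^{2\Phi}\le Ce^{2\E\Phi}$ and $\E|\det(\mathsf G-pz)|\ge ce^{\E\Phi}$. By Cauchy--Schwarz,
\[
\E\big[|\det(\mathsf G-pz)|\mathbf 1_{\mathcal E}\big]\le Ce^{-cn}\,\E|\det(\mathsf G-pz)|\qquad\text{uniformly in }z\ge z_0.
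\]
So the expected number of critical points above $z_0$ whose Hessian has an eigenvalue larger than $-d$ is $o(\E\,\mathrm{Crt}(z_0))$. Hence, with probability tending to one, there is a set $\mathcal Y$ of at least $e^{cN}$ critical points with $H\ge z_0$ and Hessian at most $-d$.

\textbf{Step 2: Choosing the slope.} By the bound on third derivatives, distinct points $y,y'\in\mathcal Y$ satisfy $|y-y'|\ge c$. Since $H$ is odd, $H(y)-H(-y')\ge2z_0$, so also $|y+y'|\ge c$. Thus $|\langle y,y'\rangle|\le1-c$.

Let $\chi(y)=\langle\hat\nabla\bar E(y),v\rangle$ for $y\in\mathbb S$. In an orthonormal basis containing $v$, this field involves only the entries of $W$ with exactly one index in the direction $v$. It is therefore independent of $H$, and its covariance is $\frac pN\langle y,y'\rangle^{p-1}$. Given $H$, its increments on $\mathcal Y$ have variance at least $c/N$. Sudakov's inequality gives $\E[\min_{\mathcal Y}\chi\,|\,H]\le-c$. By Gaussian concentration, this minimum fluctuates by $O(N^{-1/2})$. We take $y_0$ to be a minimizer.
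\end{proof}

\end{document}
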